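# How much irregularity can noise erase?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an effect in $\mathbb R^d$ that is a function of its cause up to noise. Information geometric causal inference relies on the effect being more irregular than the cause, and noise erases irregularity. We determine how much it can erase when the noise is only assumed to have conditional mean zero. The largest gain in entropy is $\sum_i\Psi(s_i)$, where the $s_i$ are the eigenvalues of the Fisher information matrix times the noise covariance. Here $\Psi(s)=\frac12\log(1+s)$ above $s\approx3.92$, and $\Psi$ is a multiple of $\sqrt s$ below. This gives the exact noise tolerance of the method in every dimension. It also gives an optimal dimension-free improvement of the Gaussian logarithmic Sobolev inequality under convex domination. For independent scalar noise, we show that the worst case at small $s$ is instead asymptotic to $\pi^{-2}s\log(1/s)$.

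## 1 Introduction

Conditional independences cannot tell which of two variables causes the other. For invertible relations $Y=f(X)$, Daniušis et al. [2010] proposed Information Geometric Causal Inference (IGCI). With Gaussian reference measures on $\mathbb R^d$, it infers $X\to Y$ when

$$C_{X\to Y}:=D_G(X)-D_G(Y)<0. \tag{1}$$

Here $D_G(Y)=\frac12\log\det(2\pi e\operatorname{Cov}Y)-S(Y)$ is the relative entropy distance to the Gaussians, and $S$ is the differential entropy.

In practice one observes $\tilde Y=Y+E$, and the method can be sensitive to the noise $E$ [Mooij et al., 2016]. For $d=1$, Lemma 2 of Daniušis et al. [2010] states that

$$S(\tilde Y)-S(Y)\le\tfrac12\log(1+s),\qquad s=J\operatorname{Var}E, \tag{2}$$

where $J$ is the Fisher information of $Y$. The lemma assumes that $E$ is independent of $Y$ and generates no more entropy than Gaussian noise of the same variance.

We ask what replaces (2) for random vectors when both assumptions are dropped. We only require the noise to be *centered*:

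$$\mathbb E[E\mid Y]=0,\qquad \Sigma:=\mathbb E[EE^T]\ \text{ is finite}.$$

The first condition holds automatically when $f$ is the regression function, as in Blöbaum et al. [2018].

Two groups of related bounds are known. (1) The HWI inequality [Otto and Villani, 2000] gives, for any noise,

$$S(\tilde Y)-S(Y)\le\sqrt{\operatorname{tr}J\;\mathbb E|E|^2}, \tag{3}$$

where $J$ is now the Fisher information matrix. Erbar et al. [2015] improve the right-hand side $r$ to $d\log(1+r/d)$. Neither bound uses centering, and neither is tight for Gaussian $Y$ and independent Gaussian $E$. (2) For independent noise, Courtade [2016] proves a reverse entropy power inequality that involves the Fisher information of $E$. Aras et al. [2019] assume instead that $E$ is log-concave. For $d=1$ they obtain $\sqrt s$ if $s\le1$ and $1+\frac12\log s$ otherwise.

The following example shows that (2) has to change for small noise. Let $T_*\approx4.92$ be the solution $T>1$ of $\log T=2(1-1/T)$, and put $s_*=T_*-1$.

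**Example 1 (noise on part of the population)**
With probability $\theta$, let $Y\sim N(0,1)$ and add independent noise $N(0,s_*)$. Otherwise let $Y\sim N(0,R^2)$ and add none. The noise is centered with variance $\theta s_*$, and $J\le\theta+R^{-2}$ by convexity of the Fisher information. As $R\to\infty$, the information that either $Y$ or $\tilde Y$ carries about which case occurred tends to the entropy of that choice. Hence

$$S(\tilde Y)-S(Y)\to\tfrac\theta2\log T_*=\theta s_*/T_*,\qquad \limsup s\le\theta^2s_*.$$

Together with the Gaussian case, this shows that no bound can be smaller than

$$\Psi(s):=\begin{cases}\sqrt{s_*s}/T_*\approx0.402\sqrt s,& s\le s_*,\\[2pt] \frac12\log(1+s),& s\ge s_*.\end{cases}$$

We will show that products of these examples are the worst case in every dimension. Section 2 expresses the irregularity that noise can erase as a distance to a reference family, and bounds this distance. Section 3 derives the noise tolerance of IGCI, and Section 4 treats two special cases.

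## 2 Erasable irregularity in terms of information geometry

Throughout, $Y$ has a density $p$ on $\mathbb R^d$ with finite second moments and $\sqrt p\in H^1$. Then $S(Y)$ is finite. The score $\rho=-(\nabla p/p)(Y)$ satisfies $\mathbb E[\rho Y^T]=\mathbf I$, and $J=\mathbb E[\rho\rho^T]$ is positive definite. Variables without a density have entropy $-\infty$.

### 2.1 A family of smooth reference densities

For $A\succ0$, let $\mathcal E_A$ consist of the probability densities $q=e^{-V}$ with

$$V(y)=\tfrac12y^TAy-\varphi(y),\qquad \varphi:\mathbb R^d\to\mathbb R\ \text{ convex}.$$

These densities are nowhere more peaked than $N(0,A^{-1})$. The family is closed under mixtures, because sums of log-convex functions are log-convex. We write $D(p\,\|\,\mathcal E_A)=\inf_{q\in\mathcal E_A}D(p\,\|\,q)$.

**Lemma 1 (noise and irregularity)**
Every centered noise satisfies

$$S(\tilde Y)-S(Y)\le D(p\,\|\,\mathcal E_A)+\tfrac12\operatorname{tr}(A\Sigma).$$

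**Proof**: For $e^{-V}\in\mathcal E_A$, positivity of relative entropy and Jensen's inequality give $S(\tilde Y)\le\mathbb EV(\tilde Y)\le\mathbb EV(Y)+\frac12\operatorname{tr}(A\Sigma)$. Subtract $S(Y)$. □

For compactly supported $p$, Lemma 2 below provides a noise that attains equality. Thus $D(p\,\|\,\mathcal E_A)$ is exactly the net entropy that noise can generate when its covariance is charged at the rate $A/2$.

Put $c_*=s_*/(2T_*^2)\approx0.081$ and

$$\Phi(u):=\begin{cases}c_*u,&u\le T_*,\\[2pt] \frac12(\log u-1+1/u),&u\ge T_*.\end{cases}$$

**Theorem 1 (irregularity and Fisher information)**
*If $u_1,\dots,u_d$ are the eigenvalues of $A^{-1}J$, then*

$$D(p\,\|\,\mathcal E_A)\le\sum_{i=1}^d\Phi(u_i).$$

The idea of the proof is the following. The projection of $p$ divides $\mathbb R^d$ into convex *cells* on which $\varphi$ is affine, as in martingale transport [De March and Touzi, 2019]. A Cramér–Rao type inequality holds within the cells. We let $A$ grow and use a penalty to force the cells to refine each other. The contributions of different scales are then orthogonal, so the Fisher information is used only once.

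In Subsections 2.2–2.4 we assume that $p$ has compact support.

### 2.2 Projections and their cells

For a convex Lipschitz penalty $\chi$, let $D(A,\chi)$ be the infimum of $D(p\,\|\,q)$ over densities $q=e^{-V}$ with

$$V(y)=\tfrac12y^TAy+\chi(y)-\varphi(y),\qquad\varphi\text{ convex}.$$

In particular, $D(A,0)=D(p\,\|\,\mathcal E_A)$.

**Lemma 2 (projection)**
The infimum is attained by a Lipschitz $\varphi$. There is a variable $Y'\sim q$ with $\mathbb E[Y'\mid Y]=Y$ such that

$$\mathbb E\varphi(Y')=\mathbb E\varphi(Y),\qquad \nabla\varphi(Y')=\nabla\varphi(Y)=:\xi\quad\text{a.s.}$$

With $\Sigma'=\operatorname{Cov}(Y'-Y)$, we have for all $\hat A\succ0$ and $\lambda\ge0$

$$D(A,\chi)\le D(\hat A,\chi+\lambda\varphi)+\tfrac12\operatorname{tr}\big((\hat A-A)\Sigma'\big). \tag{4}$$

**Proof**: We maximize $\int\varphi p$ subject to $\int e^{-V}\le1$. The convex function $e^\varphi$ is at most its average over a unit ball, so admissible functions are locally uniformly bounded above. Along a maximizing sequence, each is also bounded below by a fixed constant at some point of $\operatorname{supp}p$. By convexity the sequence is locally bounded, and a subsequence converges locally uniformly. Fatou's lemma shows that the limit is a maximizer, and it necessarily has $\int e^{-V}=1$.

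The supremum of the affine functions supporting $\varphi$ at points of $\operatorname{supp}p$ is Lipschitz. It is at most $\varphi$ and agrees with $\varphi$ on $\operatorname{supp}p$. It must equal $\varphi$ everywhere, since otherwise we could add a positive constant to it and improve the maximum.

The variations $\varphi+t\psi$ for $t\ge0$ and $(1+t)\varphi$ for $|t|<1$, followed by normalization, give

$$\int\psi\,(q-p)\ge0\ \text{ for all convex Lipschitz }\psi,\qquad\int\varphi\,(q-p)=0. \tag{5}$$

By the theorem of Strassen [1965], the first condition yields a coupling with $\mathbb E[Y'\mid Y]=Y$. The nonnegative variable $\varphi(Y')-\varphi(Y)-\nabla\varphi(Y)\cdot(Y'-Y)$ then has mean zero, so $\nabla\varphi(Y)$ is a subgradient at $Y'$. Since $Y'$ has a density, it is almost surely the gradient there.

Finally, let $\hat V$ be admissible for $(\hat A,\chi+\lambda\varphi)$, and put $\kappa=\mathbb E[\chi(Y')-\chi(Y)]$. By Jensen's inequality and (5),

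$$\mathbb E[\hat V(Y')-\hat V(Y)]\le\tfrac12\operatorname{tr}(\hat A\Sigma')+\kappa,\qquad \mathbb E[V(Y')-V(Y)]=\tfrac12\operatorname{tr}(A\Sigma')+\kappa.$$

Positivity of relative entropy gives $\mathbb EV(Y')\le\mathbb E\hat V(Y')$, and (4) follows. □

### 2.3 A Cramér–Rao inequality within the cells

We keep the notation of Lemma 2. For $d=1$, the next lemma says that $q\ge p$ at the endpoints of the cells. In general the cells may have any dimension, so we argue without describing them.

**Lemma 3 (cell boundaries)**
For every convex $F:\mathbb R^d\to\mathbb R$ with Lipschitz gradient,

$$\mathbb E[\rho\cdot\nabla F(\xi)]\le\mathbb E[\nabla V(Y')\cdot\nabla F(\xi)].$$

**Proof**: The claim is $\int(\nabla p-\nabla q)\cdot\nabla F(\nabla\varphi)\ge0$, where $\nabla p,\nabla q\in L^1$ and $\nabla\varphi$ is bounded. After mollifying $F$ and adding a small quadratic, we may assume that $\nabla^2F\succeq\epsilon\mathbf I$ and that all derivatives of $F$ of order at least two are bounded.

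Let $\varphi_r$ be a mollification of $\varphi$ at scale $r$. Then $|\varphi_r-\varphi|\le Cr$ and $0\preceq\nabla^2\varphi_r\preceq(C/r)\mathbf I$. For $0<t<1$ we will test (5) with a solution on $\mathbb R^d$ of

$$\psi=\varphi_{t^2}+t\operatorname{div}\nabla F(\nabla\psi)=\varphi_{t^2}+t\operatorname{tr}\big(\nabla^2F(\nabla\psi)\,\nabla^2\psi\big). \tag{6}$$

*Existence.* On a large ball, minimize $\int[tF(\nabla\psi)+\frac12(\psi-\varphi_{t^2})^2]$ with boundary values $\varphi_{t^2}$. The function $\varphi_{t^2}$ is a subsolution, and $\varphi_{t^2}+K_t$ is a supersolution for $K_t=t\sup\operatorname{div}\nabla F(\nabla\varphi_{t^2})$. The minimizer therefore lies between them.

Its oscillation on unit balls and $\operatorname{div}\nabla F(\nabla\psi)$ are thus bounded independently of the large ball. The equation is uniformly elliptic, so the interior De Giorgi–Nash and Schauder estimates [Gilbarg and Trudinger, 2001, Chapters 6, 8, 13] give uniform local $C^{1,\alpha}$ bounds for $\nabla\psi$. Letting the ball grow, we obtain a $C^2$ solution of (6) with $0\le\psi-\varphi_{t^2}\le K_t$ and bounded first and second derivatives.

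*Convexity.* We use the maximum principle of Korevaar [1983]. A $C^2$ function that is bounded above has a maximizing sequence along which its gradient tends to zero and its Hessian is $\preceq o(1)$. Apply this to

$$G(x,x')=\psi(m)-\tfrac12\psi(x)-\tfrac12\psi(x'),\qquad m=\tfrac12(x+x').$$

Along the sequence, the gradients of $\psi$ at $x$, $x'$ and $m$ agree up to $o(1)$. Moving $x$ and $x'$ in a common direction gives

$$\nabla^2\psi(m)-\tfrac12\nabla^2\psi(x)-\tfrac12\nabla^2\psi(x')\preceq o(1).$$

By (6) and the convexity of $\varphi_{t^2}$, it follows that $G\le o(1)$ along the sequence. Hence $\sup G\le0$, and $\psi$ is convex.

*Limit.* Along such a sequence for $\psi-\varphi_{\sqrt t}$, we have $\nabla^2\psi\preceq(C/\sqrt t)\mathbf I+o(1)$. So (6) gives $\sup(\psi-\varphi_{\sqrt t})=O(\sqrt t)$, and $\psi\to\varphi$ uniformly as $t\to0$. By convexity, $\psi$ has the same Lipschitz constant as $\varphi$, and $\nabla\psi\to\nabla\varphi$ almost everywhere. Now (5), (6) and integration by parts give

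$$0\le\int\psi\,(q-p)=O(t^2)+t\int(\nabla p-\nabla q)\cdot\nabla F(\nabla\psi).$$

Divide by $t$ and use dominated convergence. □

**Lemma 4 (Cramér–Rao within cells)**
Let $A=a\mathbf I$. Let $Z=\mathbb E[Y\mid\xi]$ be the mean of the cell, and put $U=Y-Z$. Then

$$a\operatorname{tr}\Sigma'+a\,\mathbb E|U|^2+\mathbb E[\chi(Y)-\chi(Z)]\le\mathbb E[\rho\cdot U]. \tag{7}$$

**Proof**: We first show that $Z$ is an $L^2$ limit of variables $\nabla F(\xi)$ as in Lemma 3. The construction is a convex extension formula of the type used by Azagra et al. [2018].

Write $Z=b(\xi)$ with $b$ bounded. Since $Y$ lies in the closed convex set $\partial\varphi^*(\xi)$, so does $b(\xi)$. Fix $0<\epsilon<1$. By Lusin's theorem there is a compact set $K$ in the support of $\xi$, with $P(\xi\in K)>1-\epsilon$, on which $b$ is a continuous selection of $\partial\varphi^*$. Put $h=\varphi^*+\frac\epsilon2|\cdot|^2$ and $b_\epsilon(\eta)=b(\eta)+\epsilon\eta$. Then

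$$h(\eta')\ge h(\eta)+b_\epsilon(\eta)\cdot(\eta'-\eta)+\tfrac\epsilon2|\eta'-\eta|^2\qquad(\eta,\eta'\in K). \tag{8}$$

Choose a closed ball $B\supset b_\epsilon(K)$ that does not depend on $\epsilon$. For $M>0$ define

$$H(x)=\sup_{\eta'\in K}\Big\{x\cdot\eta'-h(\eta')+\frac{|x-b_\epsilon(\eta')|^2}{2M}\Big\},\qquad F(\eta)=\max_{x\in B}\{x\cdot\eta-H(x)\}.$$

Since $H$ is strongly convex, $F$ is convex with Lipschitz gradient, and $\nabla F(\eta)\in B$ is the maximizer. For $\eta\in K$ we have $H(x)-x\cdot\eta\ge-h(\eta)+|x-b_\epsilon(\eta)|^2/(2M)$. Comparing $x=\nabla F(\eta)$ with $x=b_\epsilon(\eta)$ and using (8), we obtain

$$|\nabla F(\eta)-b_\epsilon(\eta)|^2\le\sup_{\eta'\in K}\big\{|b_\epsilon(\eta)-b_\epsilon(\eta')|^2-M\epsilon|\eta-\eta'|^2\big\}.$$

By uniform continuity, the right-hand side tends to zero uniformly as $M\to\infty$. Letting $\epsilon\to0$ gives the approximation.

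Lemma 3 therefore holds with $Z$ in place of $\nabla F(\xi)$. As $\mathbb E[\rho\cdot Y]=d=\mathbb E[\nabla V(Y')\cdot Y']$, we get

$$\mathbb E[\rho\cdot U]\ge\mathbb E\big[(aY'+\nabla\chi(Y')-\xi)\cdot(Y'-Z)\big].$$

Since $\mathbb E[Y'\mid\xi]=Z$, the term with $\xi$ vanishes, and the first term equals $a\,\mathbb E|Y'-Z|^2=a\operatorname{tr}\Sigma'+a\,\mathbb E|U|^2$. By convexity and Jensen's inequality, the second term is at least $\mathbb E[\chi(Y')-\chi(Z)]\ge\mathbb E[\chi(Y)-\chi(Z)]$. □

### 2.4 Nested cells

The penalty term in (7) makes later cells almost refine earlier ones, in the following sense.

**Lemma 5 (approximate refinement)**
Let $\varphi$ be convex and Lipschitz, let $b$ be bounded and measurable, and let $\epsilon>0$. There is $\tau>0$ such that every conditional expectation $W$ of $Y$ with $\mathbb E[\varphi(Y)-\varphi(W)]\le\tau$ satisfies

$$\big|\mathbb E[b(\nabla\varphi(Y))\cdot(Y-W)]\big|\le\epsilon.$$

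**Proof**: Otherwise take counterexamples $W_n$ for $\tau=1/n$. A subsequence of the bounded pairs $(Y,W_n)$ converges in law to a pair $(Y,W)$ with $\mathbb E[Y\mid W]=W$ and $\mathbb E\varphi(Y)=\mathbb E\varphi(W)$. As in Lemma 2, a measurably chosen subgradient of $\varphi$ at $W$ is then almost surely a subgradient at $Y$. So $\nabla\varphi(Y)$ is a function of $W$, and the displayed expectation vanishes for the limit pair.

The law of $Y$ is fixed, so $b\circ\nabla\varphi$ can be approximated in $L^1(p)$ by continuous functions. Hence the expectations for $W_n$ converge to zero, a contradiction. □

**Lemma 6 (isotropic reference)**
For all $a>0$, we have $D(p\,\|\,\mathcal E_{a\mathbf I})\le c_*\operatorname{tr}J/a$.

**Proof**: The ratio $\log^2(1+s)/s$ tends to zero at $0$ and $\infty$, and its only critical point is $s_*$. Hence

$$\log^2(1+s)\le8c_*s\qquad(s\ge0). \tag{9}$$

Fix $\delta,\epsilon>0$ and $n\in\mathbb N$. Put $a_k=ae^{k\delta}$ and $R=(\operatorname{tr}J\,\mathbb E|Y|^2)^{1/2}$. Starting from $\chi_0=0$, apply Lemmas 2 and 4 to $(a_k\mathbf I,\chi_k)$, and mark the resulting objects by the index $k$. Write $D_k=D(a_k\mathbf I,\chi_k)$ and $v_k=\mathbb E|U_k|^2$. Let $\tau_k$ be given by Lemma 5 for $\varphi_k$ and the function $b_k$ with $Z_k=b_k(\xi_k)$, and set

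$$\chi_{k+1}=\chi_k+(R/\tau_k)\,\varphi_k.$$

By (7), $a_k\operatorname{tr}\Sigma_k'\le\mathbb E[\rho\cdot U_k]-a_kv_k$. Summing (4) over $k$ therefore gives

$$D_0\le D_n+\frac{e^\delta-1}2\Big(\mathbb E\Big[\rho\cdot\sum_{k<n}U_k\Big]-Q\Big),\qquad Q:=\sum_{k<n}a_kv_k. \tag{10}$$

The right-hand side of (7) is at most $R$. For $j<k$ this implies $\mathbb E[\varphi_j(Y)-\varphi_j(Z_k)]\le\tau_j$, and hence

$$\big|\mathbb E[U_j\cdot U_k]-v_k\big|=\big|\mathbb E[Z_j\cdot U_k]\big|\le\epsilon.$$

Put $w_m=v_{m-1}-v_m$ for $1\le m<n$, and $w_n=v_{n-1}$. Expanding $\mathbb E|U_{m-1}-U_m|^2\ge0$ shows that $w_m\ge-2\epsilon$. With constants depending only on $n$ and $\delta$,

$$\mathbb E\Big|\sum_{k<n}U_k\Big|^2=\sum_{m=1}^nm^2w_m+O(\epsilon),\qquad Q=\frac a{e^\delta-1}\sum_{m=1}^n(e^{m\delta}-1)w_m.$$

By (9), $m^2\delta^2\le8c_*(e^{m\delta}-1)$. So the first expression is at most $KQ+O(\epsilon)$, where $K=8c_*(e^\delta-1)/(a\delta^2)$. By Cauchy–Schwarz, the term in parentheses in (10) is at most

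$$\sqrt{KQ\operatorname{tr}J}-Q+o(1)\le\tfrac14K\operatorname{tr}J+o(1)\qquad(\epsilon\to0).$$

For the remainder, the last display in the proof of Lemma 2 and inequality (3) give

$$D_n\le S(Y_n')-S(Y)-\tfrac12a_n\operatorname{tr}\Sigma_n'\le\frac{\operatorname{tr}J}{2a_n}.$$

Letting $\epsilon\to0$, we conclude that

$$D_0\le\frac{\operatorname{tr}J}{2a_n}+\Big(\frac{e^\delta-1}\delta\Big)^2\frac{c_*\operatorname{tr}J}a.$$

Now let $n\to\infty$ and then $\delta\to0$. □

### 2.5 General reference matrices

**Proof of Theorem 1**: We show that for $A=\operatorname{diag}(a_i)$ with all $a_i\le1/T_*$,

$$D(p\,\|\,\mathcal E_A)\le\frac12\sum_{i=1}^d\Big((1-a_i)(J_{ii}-2)-\log a_i\Big). \tag{11}$$

This suffices. The statement of the theorem is invariant under linear changes of variables, so we can make $A$ and $J$ diagonal and scale the axes such that $1/a_i=\max(u_i,T_*)$. Then $J_{ii}=a_iu_i$, and the right-hand side of (11) equals $\sum_i\Phi(u_i)$.

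Assume first that $p$ has compact support. For $A=\mathbf I/T_*$, inequality (11) is Lemma 6. For the other matrices, apply Lemma 2 with $\chi=0$, and put $w=a_iY_i-\xi_i$ and $\theta=\mathbb E[\rho_iw]$. Mollifying $\varphi$ shows that $\mathbb E[\rho_i\xi_i]=-\int\partial_ip\,\partial_i\varphi\ge0$, so $\theta\le a_i$. Lemma 3 with $F(\eta)=\eta_i^2/2$ gives

$$\theta\ge a_i-\mathbb E[\partial_iV(Y')\,\xi_i]=\mathbb E\big[(\partial_iV(Y'))^2\big]=\mathbb Ew^2+a_i^2\Sigma'_{ii}.$$

Since $\mathbb Ew^2\ge2a_i\theta-a_i^2J_{ii}$ and $a_i<1/2$, it follows that

$$\Sigma'_{ii}\le 1/a_i-2+J_{ii}.$$

Now raise each $a_i$ to $1/T_*$ in small steps, using (4) with $\lambda=0$. In the limit,

$$D(A,0)\le D(\mathbf I/T_*,0)+\frac12\sum_i\int_{a_i}^{1/T_*}\Big(\frac1a-2+J_{ii}\Big)da.$$

Together with Lemma 6, this is (11).

For general $p$, let $0\le\zeta\le1$ be a smooth compactly supported cutoff that equals one near the origin. Put $\zeta_R=\zeta(\cdot/R)$ and $p_R=\zeta_R^2p/m_R$, where $m_R$ is the normalizing constant. The entropy and Fisher information matrix of $p_R$ converge to those of $p$. Let $q_R$ be the projection of $p_R$, and let $\gamma_A=N(0,A^{-1})$. Then $q=(1-\epsilon)q_R+\epsilon\gamma_A$ belongs to $\mathcal E_A$, and

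$$-\int p\log q\le m_R\big(S(p_R)+D(p_R\,\|\,q_R)-\log(1-\epsilon)\big)-\int(1-\zeta_R^2)\,p\log(\epsilon\gamma_A).$$

Letting $R\to\infty$ and then $\epsilon\to0$ proves (11) for $p$. □

## 3 Adding centered noise

**Theorem 2 (noise-generated entropy)**
*Let the noise be centered, and let $s_1,\dots,s_d$ be the eigenvalues of $J\Sigma$. Then*

$$S(\tilde Y)-S(Y)\le\sum_{i=1}^d\Psi(s_i). \tag{12}$$

*For any $s_1,\dots,s_d\ge0$, the right-hand side is the supremum of the gain over all pairs $(Y,E)$ whose eigenvalues are at most $s_1,\dots,s_d$.*

**Proof**: Choose coordinates with $J=\mathbf I$ and $\Sigma=\operatorname{diag}(s_i)$. Lemma 1 and Theorem 1 with $A=\operatorname{diag}(1/u_i)$ bound the gain by $\sum_i\big(\Phi(u_i)+s_i/(2u_i)\big)$. Take $u_i=1+s_i$ if $s_i\ge s_*$ and $u_i=T_*\sqrt{s_i/s_*}$ otherwise, letting $u_i\to0$ if $s_i=0$. The $i$th term becomes $\Psi(s_i)$.

For sharpness, take independent coordinates. Use Gaussian pairs where $s_i\ge s_*$, and no noise where $s_i=0$. In the other coordinates use Example 1 with $\theta$ slightly below $\sqrt{s_i/s_*}$. □

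Every $u>0$ occurs in this proof, so $\Phi$ cannot be lowered in Theorem 1 either. If all $s_i\ge s_*$, the bound (12) equals $\frac12\log\det(\mathbf I+J\Sigma)$. Letting Gaussian noise grow then recovers Dembo's matrix logarithmic Sobolev inequality $S(Y)\ge\frac12\log\det(2\pi eJ^{-1})$, see [Eldan et al., 2019, Theorem 1].

We can now state exactly how much noise the decision rule (1) tolerates.

**Theorem 3 (noise tolerance of IGCI)**
*Let $Y=f(X)$ with $C_{X\to Y}=-\Delta<0$, and let $\mathbb E[E\mid X]=0$. If the eigenvalues of $J\Sigma$ satisfy $\sum_i\Psi(s_i)<\Delta$, then $C_{X\to\tilde Y}<0$.*

*Conversely, suppose that $\sum_i\Psi(s_i)>\Delta>0$. Then there is such a model, with $f$ a diffeomorphism and eigenvalues at most $s_1,\dots,s_d$, in which $C_{X\to\tilde Y}>0$.*

**Proof**: The noise is centered, so $\operatorname{Cov}\tilde Y=\operatorname{Cov}Y+\Sigma$ and

$$C_{X\to\tilde Y}=-\Delta+S(\tilde Y)-S(Y)-\tfrac12\log\det\big(\mathbf I+(\operatorname{Cov}Y)^{-1}\Sigma\big).$$

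The first claim follows from (12).

For the converse, take a product example from Theorem 2 whose gain exceeds $\Delta$. Add independent symmetric shifts $\pm L$ to the coordinates of $Y$. This keeps the noise centered and does not increase $J$. As $L\to\infty$, the gain converges to its former value, the determinant term vanishes, and $D_G(Y)\to\infty$.

Fix a large $L$. Let $X$ have independent coordinates, each a mixture of two Gaussians, with the separation chosen such that $D_G(X)=D_G(Y)-\Delta$. Both $X$ and $Y$ have smooth positive product densities, so a coordinatewise increasing diffeomorphism maps $X$ to $Y$. □

## 4 Special cases

### 4.1 Noise that makes the effect Gaussian

Suppose that centered noise can turn $Y$ into $N(0,T\mathbf I)$. By Strassen's theorem, this means that $Y$ is dominated by $N(0,T\mathbf I)$ in the convex order. Let $\gamma=N(0,\mathbf I)$, and let

$$J(p\,\|\,\gamma)=\mathbb E|\rho-Y|^2=\operatorname{tr}J-2d+\mathbb E|Y|^2$$

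be the relative Fisher information. The Gaussian logarithmic Sobolev inequality $D(p\,\|\,\gamma)\le\frac12J(p\,\|\,\gamma)$ then improves.

**Corollary 1 (improved logarithmic Sobolev inequality)**
*If $Y$ is dominated by $N(0,T\mathbf I)$ in the convex order and $T\ge T_*$, then*

$$D(p\,\|\,\gamma)\le\frac12\Big(1-\frac1T\Big)J(p\,\|\,\gamma).$$

*The constant is optimal for every such $T$ and every $d$.*

**Proof**: Lemma 1 and (11) with $A=\mathbf I/T$ give

$$\frac d2\log(2\pi eT)-S(Y)\le\frac12\Big(1-\frac1T\Big)(\operatorname{tr}J-2d)+\frac d2\log T+\frac{dT-\mathbb E|Y|^2}{2T}.$$

Since $D(p\,\|\,\gamma)=\frac d2\log2\pi+\frac12\mathbb E|Y|^2-S(Y)$, this is the claim.

For optimality it suffices to take $d=1$ and append Gaussian coordinates. Let $\beta_L$ be the symmetric density made of two copies of a fixed bump with finite Fisher information, supported on $L\le|y|\le L+1$. Put

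$$p=(1-\epsilon)\gamma+\epsilon\beta_L,\qquad\epsilon=e^{-(L+2)^2/(2T)}.$$

For large $L$, the density $p$ exceeds that of $N(0,T)$ exactly on one interval. Since the means agree, this implies convex domination.

By convexity, $J(p\,\|\,\gamma)\le\epsilon J(\beta_L\,\|\,\gamma)=(1+o(1))\epsilon L^2$. The event $|y|\ge L$ has probability $(1+o(1))\epsilon$ under $p$ and at most $e^{-L^2/2}$ under $\gamma$. Data processing gives $D(p\,\|\,\gamma)\ge\frac12(1-1/T-o(1))\epsilon L^2$. □

Improvements of this form were known under a Poincaré inequality [Fathi et al., 2014]. They were also known under a bound on $\mathbb E\exp(\epsilon|Y_1-Y_2|^2)$ for independent copies of $Y$, which deteriorates under products [Brigati et al., 2025, Section 3.2.2].

Corollary 1 only needs tail bounds in each direction. Suppose that $\mathbb EY=0$ and $P(|v\cdot Y|>x)\le2e^{-x^2/(2K)}$ for all unit vectors $v$ and all $x\ge0$. By van Handel [2025, Theorem 1.1], $Y$ is dominated in the convex order by $N(0,c^2K\mathbf I)$ for a universal constant $c$. So the corollary holds for all such $Y$ with $T=\max(T_*,c^2K)$, independently of $d$.

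### 4.2 Independent noise on the real line

We return to the setting of (2). Let $\Gamma(s)$ be the supremum of $S(Y+E)-S(Y)$ over independent real variables with $J\operatorname{Var}E\le s$.

**Theorem 4 (independent noise)**
*For $s\ge s_*$ we have $\Gamma(s)=\frac12\log(1+s)$. As $s\to0$,*

$$\Gamma(s)=\Big(\frac1{\pi^2}+o(1)\Big)\,s\log\frac1s.$$

**Proof**: The first claim follows from Theorem 2 and the Gaussian case.

*Upper bound.* Normalize to $J=1$, $\mathbb EE=0$ and $\mathbb EE^2\le s<1$. Let $\omega=\sqrt p$, so that $\int\omega'^2=1/4$. Fix $0<\epsilon\le1/2$. For $a\ne0$ put

$$p_a=p(\cdot-a),\qquad B_a=\{y:\omega(y)<\epsilon\,\omega(y-a)\},\qquad m_a=\int_{B_a}p_a.$$

Let $y\in B_a$, and let $I$ be the interval between $y-a$ and $y$. By Cauchy–Schwarz,

$$\omega(y-a)\le2\sqrt{|a|}\,\|\omega'\|_{L^2(I)}. \tag{13}$$

Wirtinger's inequality for functions vanishing at one endpoint gives $\|\omega-\omega(y)\|_{L^2(I)}\le\frac2\pi|a|\,\|\omega'\|_{L^2(I)}$. Together with (13), this yields

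$$\|\omega\|_{L^2(I)}\le\big(\tfrac2\pi+2\epsilon\big)|a|\,\|\omega'\|_{L^2(I)}.$$

Any compact subset of $B_a-a$ can be covered by such intervals with disjoint interiors, chosen greedily from the left if $a>0$ and from the right if $a<0$. Summing over these intervals gives

$$m_a\le\min\big\{1,\ (1/\pi+\epsilon)^2a^2\big\}.$$

Now let

$$r(y)=s\int\frac{\omega'(y-t)^2}{1+t^2}\,dt,\qquad\text{so that}\quad\int r=\frac{\pi s}4.$$

On $B_a$ we have $p\le p_a$, and (13) gives $p_a\le4|a|(1+a^2)\,r/s$. Outside $B_a$ we have $p_a\le p/\epsilon^2$, so $p_a\log(p_a/p)-p_a+p\le C_\epsilon(\sqrt{p_a}-\sqrt p)^2$. Since $\int(\sqrt{p_a}-\sqrt p)^2\le a^2/4$ and $\int(p-p_a)=0$,

$$\int p_a\log\frac{p_a}{p+r}\le m_a\log\frac{4|a|(1+a^2)}s+C_\epsilon a^2\le\Big(\big(\tfrac1\pi+\epsilon\big)^2\log\tfrac1s+C_\epsilon'\Big)a^2.$$

Positivity of relative entropy gives $S(\tilde Y)\le-\mathbb E\log(p+r)(\tilde Y)+\pi s/4$. Averaging the last display over $a=E$, we obtain

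$$\Gamma(s)\le(1/\pi+\epsilon)^2s\log(1/s)+O_\epsilon(s).$$

*Lower bound.* We use rare jumps, as for capacity per unit cost [Verdú, 1990]. Let $\omega$ be proportional to the function that equals $\sin y$ on $[0,\pi/2]$, equals $\cos((y-\pi/2)/L)$ on $[\pi/2,(1+L)\pi/2]$, and vanishes elsewhere. Then $J=4/L$, and $[0,\pi/2]$ has mass $m=1/(1+L)$.

Let $E=-\pi/2$ with probability $\theta=Ls/\pi^2$, and $E=0$ otherwise, so that $J\operatorname{Var}E\le s$. The gain equals the mutual information between $E$ and $\tilde Y$. This is at least the information in the event $\{\tilde Y<0\}$, which is

$$h_2(\theta m)-\theta h_2(m)=\Big(\frac{L}{(1+L)\pi^2}+o(1)\Big)s\log\frac1s,$$

where $h_2$ is the binary entropy. Since $\epsilon$ and $L$ are arbitrary, the two bounds match. □

Thus the comparison with Gaussian noise assumed in (2) is unnecessary for $s\ge s_*$. For small $s$, dropping it costs a factor that is asymptotic to $(2/\pi^2)\log(1/s)$.

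## 5 Discussion

We have determined the entropy that centered noise can generate in $\mathbb R^d$, and with it the exact noise tolerance of IGCI with Gaussian reference measures. Dependence between the coordinates does not make the worst case worse: it splits along the eigendirections of $J\Sigma$.

The type of noise matters most when the asymmetry $\Delta$ is small. For $d=1$, the tolerated value of $s$ is about $2\Delta$ for independent Gaussian noise, about $\pi^2\Delta/\log(1/\Delta)$ for arbitrary independent noise, and about $6.2\,\Delta^2$ for centered noise. These statements concern distributions and do not include estimation error.

Two questions remain open. For independent noise, we do not know the smallest $s_0$ such that (2) holds for all $s\ge s_0$. Theorem 4 only places it in $(0,s_*]$. We also do not know whether Theorem 1 remains true when $\mathcal E_A$ is replaced by the smaller family of location mixtures of $N(0,A^{-1})$.
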